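# Comparing Rows and Columns

Claude

*Autonomous unpublished manuscript*

### A Sharp Bound on the Difference between the Two Margins of Binary Data

**Abstract.** Tatti and Vreeken compare data mining results by turning them into sets of tiles and measuring a distance between the corresponding maximum entropy models. Their distance is at most 2, and it exceeds 1 when two results together carry more information than the sum of their parts. We ask how large it can be for the most basic pair of results, the row margins and the column margins of a dataset.

We give the exact answer at every density. With the density as background knowledge, the distance is at most $\log_2 e\approx1.443$, a value approached by triangular matrices. For density $\mu$ the best bound is an explicit function $\tau(\mu)$, approached by nested matrices with a hyperbolic boundary. In particular, the two margins together carry less than $1.795$ times the information they carry separately.

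We give two applications. The bound $\log_2e$ also holds between any clustering of the rows and any clustering of the columns. And Barvinok's theorem that the row sums and column sums of a random binary matrix repel each other has a converse, for which we find the optimal exponent.

## 1 Introduction

Two summaries of a dataset can tell us more together than apart. Take a triangular binary matrix. Its row sums leave open where the ones are within each row, and its column sums leave open where they are within each column. Yet only one matrix has both.

The distance of Tatti and Vreeken (2012) detects this effect. For exact tiles it is a Jaccard distance, and so at most 1. For noisy tiles they prove the bound 2. A value near 2 means that each result is almost worthless alone, compared to the two combined. This matters to an analyst who judges results one at a time, since she may discard both.

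Can this happen for the row and column margins? These are the standard background knowledge for binary data, and they are the simplest instance of comparing a result about transactions with a result about attributes. An entropy argument of Barvinok (2010a) shows that their distance, given the density, is at least 1. To our knowledge no upper bound below 2 was known, nor had the question been posed.

We show that the distance is at most $\log_2e$, and we determine the best bound for each density. The difficulty is that the model given both margins, the Rasch model, has no closed form, and that the quantity to be maximised is a difference of concave functions. We first show that in a worst case the model consists of zeros and ones, apart from constant blocks along a staircase. We then show that each such block can be replaced by zeros and ones at no loss. What remains is a linear problem.

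Section 2 fixes notation, and Section 3 states the bound. Section 4 presents the inequality behind it and the two steps of its proof. Section 5 applies the bound to clusterings and to counting. Related work follows in Section 6, and Sections 7 and 8 close with discussion and conclusions. The proofs are in Appendix A.

## 2 Preliminaries

Logarithms without a base are natural. We write
$$h(x)=-x\log x-(1-x)\log(1-x),\qquad \sigma(x)=\frac{e^x}{1+e^x},\qquad \psi(x)=\log(1+e^x).$$
Thus $h'(x)=\log\frac{1-x}{x}$, and for all $q\in[0,1]$ and real $\theta$,
$$h(q)+\theta q\le\psi(\theta),\quad\text{with equality exactly when } q=\sigma(\theta).\tag{1}$$

Let $D$ be an $n$-by-$m$ binary matrix. A *tile* is the product of a set of rows and a set of columns, and its *frequency* is the mean of $D$ over it. For a tile set $\mathcal T$, let $H(\mathcal T)$ be the largest entropy of a random binary matrix whose expected tile frequencies equal those of $D$. The optimal distribution has independent entries (Tatti and Vreeken 2012, Theorem 2). Hence $H(\mathcal T)$ is the maximum of $\sum_{i,j}h(p_{ij})$ over all $P\in[0,1]^{n\times m}$ with the given tile frequencies. We call the unique maximiser the *model* of $\mathcal T$.

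The distance between tile sets $\mathcal T$ and $\mathcal U$, given background tiles $\mathcal B$, is defined through Kullback–Leibler divergences. By Corollary 2 of the same paper it equals
$$d(\mathcal T,\mathcal U;\mathcal B)=\frac{H(\mathcal T\cup\mathcal B)+H(\mathcal U\cup\mathcal B)-2H(\mathcal M)}{H(\mathcal B)-H(\mathcal M)},\qquad \mathcal M=\mathcal T\cup\mathcal U\cup\mathcal B,$$
with $d=1$ if the denominator vanishes.

## 3 Comparing the Margins

Let $\mathcal R$ contain one tile for each row, and $\mathcal C$ one tile for each column. Let $\mathcal A$ contain the single tile that covers all of $D$. If $D$ has row means $r_i$, column means $c_j$ and density $\mu$, then
$$H(\mathcal R)=m\sum_i h(r_i),\qquad H(\mathcal C)=n\sum_j h(c_j),\qquad H(\mathcal A)=nm\,h(\mu).$$
Write $I(\mathcal T)=H(\mathcal A)-H(\mathcal T\cup\mathcal A)$ for the information that $\mathcal T$ adds to the density. Either margin determines the density, so
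$$d(\mathcal R,\mathcal C;\mathcal A)=2-\frac{I(\mathcal R)+I(\mathcal C)}{I(\mathcal R\cup\mathcal C)}.$$

**Example 1.** For the $n$-by-$n$ triangular matrix, $H(\mathcal R\cup\mathcal C)=0$. As $n$ grows, $H(\mathcal R)/n^2$ and $H(\mathcal C)/n^2$ tend to $\int_0^1h=1/2$, while $H(\mathcal A)/n^2$ tends to $\log 2$. The distance therefore tends to $1/\log2=\log_2e$.

At other densities a curved shape takes the place of the triangle. For $0<s<1$, let
$$\Omega_s=\{(x,x')\in(0,1)^2 : h'(x)+h'(x')>\lambda\},$$
where $\lambda=\lambda(s)$ is chosen so that the area is $s$. The boundary is the curve $(1-x)(1-x')=e^\lambda xx'$. We verify in the appendix that
$$s=\frac{e^{-\lambda}-1+\lambda}{2\cosh\lambda-2}.\tag{2}$$
Define
$$g(s)=\frac{\lambda^2}{2\cosh\lambda-2},\qquad \tau(s)=\frac{g(s)}{h(s)},\qquad \kappa(s)=2-\tau(s).$$
At $\lambda=0$ we take limits, which gives $s=1/2$ and $g=1$.

**Lemma 1.** *We have $\tau(s)=\tau(1-s)>1$. On $(0,1/2]$ the function $\tau$ increases to $\tau(1/2)=\log_2e$. As $s\to0$,*
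$$\tau(s)=1+(1+o(1))\frac{\log\log(1/s)}{\log(1/s)}.$$

We can now state the main result.

**Theorem 1.** *Every binary dataset with density $0<\mu<1$ satisfies*
$$1\le d(\mathcal R,\mathcal C;\mathcal A)\le\tau(\mu)\le\log_2e .$$
*For every $\mu$ there are datasets $D_1,D_2,\dots$ whose densities tend to $\mu$ and whose distances tend to $\tau(\mu)$.*

The lower bound is Barvinok's, and the upper bound is our contribution. Equivalently,
$$I(\mathcal R)+I(\mathcal C)\ \le\ I(\mathcal R\cup\mathcal C)\ \le\ \frac{I(\mathcal R)+I(\mathcal C)}{\kappa(\mu)},$$
where $1/\kappa(\mu)\le\log 2/(2\log 2-1)<1.795$. So we can estimate the information in the Rasch model within a constant factor without fitting it. Table 1 shows that the factor improves slowly as the data gets sparser.

**Table 1.** Rounded values of the sharp bounds.

| $\lambda$ | 0 | 2 | 4 | 7 | 12 |
|---|---|---|---|---|---|
| density $\mu$ | 0.5 | 0.206 | 0.0574 | 0.00548 | 0.0000676 |
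| distance $\tau(\mu)$ | 1.443 | 1.425 | 1.384 | 1.316 | 1.235 |
| factor $1/\kappa(\mu)$ | 1.79 | 1.74 | 1.62 | 1.46 | 1.31 |

## 4 Simplifying Rasch Models

Call a matrix *logistic* if $p_{ij}=\sigma(a_i+b_j)$ for some real $a_i$ and $b_j$. Call it a *Rasch matrix* if it is a limit of logistic matrices.

It will help to let rows and columns have different sizes. A *weighted* matrix has a probability vector $u$ on its rows and a probability vector $v$ on its columns. Its means are $r_i=\sum_jv_jp_{ij}$ and $c_j=\sum_iu_ip_{ij}$, and its density is $\sum_iu_ir_i$. The following facts are standard.

**Lemma 2.**

*(a) $P$ is a Rasch matrix if and only if there are real numbers $a_i,b_j$ and levels $\alpha_i,\beta_j$ such that*
$$p_{ij}=\begin{cases}1&\alpha_i>\beta_j,\\ \sigma(a_i+b_j)&\alpha_i=\beta_j,\\ 0&\alpha_i<\beta_j.\end{cases}$$

*(b) Given positive weights and a matrix with entries in $(0,1)$, some logistic matrix has the same row and column means.*

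*(c) A matrix that maximises $\sum h(p_{ij})$ subject to its row and column sums is a Rasch matrix.*

If a level contains both rows and columns, we call the corresponding submatrix a *block*. After sorting by level, the blocks lie along a staircase with ones on one side and zeros on the other.

For a constant $\kappa$, define the *score* of a weighted matrix as
$$G_\kappa=\sum_iu_ih(r_i)+\sum_jv_jh(c_j)-\kappa\sum_{i,j}u_iv_jh(p_{ij}).$$
Theorem 1 follows from the next inequality.

**Theorem 2.** *Every weighted Rasch matrix with density $0<\mu<1$ satisfies $G_{\kappa(\mu)}\le g(\mu)$.*

**Example 2.** The Rasch property is needed. With uniform weights, the 2-by-2 identity matrix has score $2\log2>1=g(1/2)$.

Theorem 2 also has a reading outside data mining. Let $X$ and $Y$ be independent variables with finitely many values, and let the bit $Z$ follow a logistic regression without interaction, $\Pr(Z=1\mid X,Y)=\sigma(a(X)+b(Y))$. In terms of mutual information, the theorem gives
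$$\mathrm{MI}(X;Y\mid Z)\le(\log_2e-1)\,\mathrm{MI}(X,Y;Z).$$
That is, the dependence created by conditioning on a common effect is less than 45% of the information that the causes carry about the effect.

The first step of the proof removes all structure inside the blocks.

**Theorem 3.** *Let $0<\kappa<1$. For every weighted Rasch matrix there is another with the same density, positive weights and at least the same score $G_\kappa$, in which every block is a single entry.*

The second step removes the blocks themselves. Consider a block whose rows have total weight $U$ and whose columns have total weight $V$. Let $y$ be the weight of the columns of lower level, and $z$ the weight of the rows of higher level. A row with mean $x$ inside the block has mean $y+Vx$ overall. We therefore define
$$\phi(x)=h(y+Vx)/V,\qquad \chi(x)=h(z+Ux)/U.\tag{3}$$

We replace a block of constant value $s$ by a scaled copy of $\Omega_s$. The sections of $\Omega_s$ have lengths $\rho_s(x)=\sigma(h'(x)-\lambda(s))$. Write
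$$\Delta_s(f)=f(s)-\int_0^1f(\rho_s(x))\,dx.$$
The replacement lowers the first two terms of the score by $UV(\Delta_s(\phi)+\Delta_s(\chi))$, and raises the third by $UV\kappa h(s)$. The next theorem says that the trade never loses.

**Theorem 4.** *Let $s,\mu\in(0,1)$, let $U,V>0$, and let $0\le y\le1-V$ and $0\le z\le 1-U$. Assume that*
$$(y+V)(z+U)\,s\ \le\ \mu\ \le\ 1-(1-y)(1-z)(1-s).\tag{4}$$
*Then $\Delta_s(\phi)+\Delta_s(\chi)\le\kappa(\mu)h(s)$.*

Condition (4) holds for every constant block of a Rasch matrix with density $\mu$. It matters because sparse blocks are the expensive ones to replace. If a block is much sparser than the whole matrix, then (4) forces its rows or columns to contain ones elsewhere, and these ones make the replacement cheaper.

## 5 Applying the Bound

### 5.1 Comparing Row Clusterings with Column Clusterings

Let $I_1,\dots,I_k$ partition the rows, and let $J_1,\dots,J_l$ partition the columns. Tatti and Vreeken give two ways of converting a clustering into tiles. One records the centroid of each cluster, and the other only its density. Our bound covers both. Let $\mathcal G=\{I_a\times J_b\}$ be the grid formed by the two clusterings.

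**Theorem 5.** *We have $d(\mathcal T,\mathcal U;\mathcal B)\le\log_2e$ in each of the following cases.*

*(a) $\mathcal T$ consists of all tiles $I_a\times\{j\}$, $\mathcal U$ consists of all tiles $\{i\}\times J_b$, and every tile of $\mathcal B$ is a union of tiles of $\mathcal G$.*

*(b) $\mathcal T$ consists of the tiles $I_a\times\{1,\dots,m\}$, $\mathcal U$ consists of the tiles $\{1,\dots,n\}\times J_b$, and $\mathcal B$ is $\emptyset$ or $\mathcal A$.*

The bound does not depend on the number of clusters or on how they were found. By Example 1 it is sharp, using one cluster on each side in (a) and singleton clusters in (b).

### 5.2 Counting Datasets

Let $D$ have density $0<\mu<1$. Draw a matrix uniformly among the $n$-by-$m$ binary matrices with as many ones as $D$. Let $E_R$ be the event that it has the row sums of $D$, and $E_C$ the event that it has the column sums of $D$. Both probabilities are explicit ratios of binomial coefficients.

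Barvinok (2010a, 2010b) showed that $\Pr(E_R\cap E_C)$ is at most $\Pr(E_R)\Pr(E_C)$, up to a factor $(nm)^{O(n+m)}$, and that it is often exponentially smaller. We determine how much smaller it can be.

**Theorem 6.** *There is an absolute constant $\gamma$ such that, for every such $D$,*
$$\Pr(E_R\cap E_C)\ \ge\ (nm)^{-\gamma(n+m)}\big(\Pr(E_R)\Pr(E_C)\big)^{1/\kappa(\mu)}.$$
*Along the datasets $D_k$ of Theorem 1, the inequality eventually fails for any fixed exponent below $1/\kappa(\mu)$, whatever the value of $\gamma$.*

In other words, two margins are either incompatible, or they occur together with probability at least about $(\Pr(E_R)\Pr(E_C))^{1.795}$.

## 6 Related Work

The distance is due to Tatti and Vreeken (2012), whose Theorem 6 gives the general bound 2. They build on the use of the Rasch (1960) model as background knowledge by De Bie (2011). Our extremal datasets are nested in the sense of Mannila and Terzi (2007).

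The closest mathematical work is that of Barvinok (2010a, 2010b). He relates the number of matrices with given margins to $H(\mathcal R\cup\mathcal C)$, and shows that the independence estimate of Good and Crook (1977) typically overcounts. Canfield et al. (2008) count dense matrices with nearly constant margins. Wu (2020) computes the error of the independence estimate for a family of two-valued margins, following Lyu and Pak (2020) for integer tables. Brändén et al. (2020) sharpen the lower-order factor in Barvinok's estimate. These results either restrict the margins or leave the main term as an optimisation problem. Theorem 6 bounds the main term in closed form for all feasible margins.

Cambie et al. (2022) study Young diagrams that are extremal for a different entropy of the degrees. Information-theoretic synergy of functions of independent inputs is studied by Rosas et al. (2015), where exclusive or is extremal for binary inputs. MacLean et al. (2016) bound the dependence induced by conditioning on a common effect, when that effect is a probabilistic mixture of its two causes.

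Two ingredients of our proof are borrowed. The block structure in Lemma 2 is familiar from the existence theory of Rasch estimates (Fischer 1981), and the argument for part (b) appears in Barvinok (2010b). The reduction to two rows per block, which opens the proof of Theorem 3, is a support reduction in the style of Hoeffding (1955). It mirrors the description of extreme points under majorisation by Kleiner et al. (2021) and Arieli et al. (2023).

## 7 Discussion

Our bounds give a scale for reading measured distances. A distance of 1.4 between a row clustering and a column clustering looks moderate on a range up to 2, but it is close to the largest value possible.

Some condition on the background knowledge is necessary. Let $D$ be $n$-by-$(n+1)$ with ones exactly at the entries $(i,i)$, and let $\mathcal B$ reveal every entry other than the $(i,i)$ and $(i,i+1)$. This leaves $2n$ unknown bits. The row margins remove none of this entropy, the column margins remove two bits, and together they determine $D$. Hence $d(\mathcal R,\mathcal C;\mathcal B)=2-1/n$.

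We leave two questions open. We have not shown that a dataset with distance close to $\tau(\mu)$ must be close to nested. And our proof is specific to matrices, so the best constant for the one-way margins of higher-order arrays remains to be found.

## 8 Conclusion

We determined how different the row and column margins of a binary dataset can be under the distance of Tatti and Vreeken. The supremum is $\tau(\mu)$ at density $\mu$, and $\log_2e$ overall. The underlying entropy inequality for Rasch matrices also bounds the distance between row and column clusterings, and gives a sharp converse to the repulsion of row and column sums.

## A Proofs

### A.1 The function $\tau$

Define $F(\lambda)=\iint_{(0,1)^2}\max\{h'(x)+h'(x')-\lambda,0\}$. By (1), the integral over $x'$ equals $\psi(h'(x)-\lambda)$. Hence
$$F(\lambda)=\int_0^1\log\frac{x+e^{-\lambda}(1-x)}{x}\,dx=\frac{\lambda}{e^\lambda-1}.$$
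The area of $\Omega_s$ is $-F'(\lambda)$, which gives (2). Substitution gives $g(s)=F(\lambda)+\lambda s$, and therefore $g'(s)=\lambda$. By the definition of $F$, every set $\Omega\subseteq(0,1)^2$ of area $s$ satisfies
$$\iint_\Omega\big(h'(x)+h'(x')\big)\le F(\lambda)+\lambda s=g(s),\tag{5}$$
with equality for $\Omega_s$. Since $\Omega_s$ is symmetric in its two coordinates,
$$\int_0^1\rho_s=s,\qquad\int_0^1h(\rho_s)=\frac{g(s)}2,\qquad \Delta_s(h)=\frac{\kappa(s)h(s)}2.\tag{6}$$

**Proof of Lemma 1.** Replacing $\lambda$ by $-\lambda$ replaces $s$ by $1-s$ and preserves $g$. So assume $s<1/2$, that is, $\lambda>0$. By (2),
$$h'(s)=\log\frac{e^\lambda-1-\lambda}{e^{-\lambda}-1+\lambda}.$$
Let $q=g''/h''$. As $g'=\lambda$, the derivative of the last display with respect to $\lambda$ is $1/q$. Computing it gives
$$\frac1{q-1}=\frac{2\lambda\sinh\lambda-4\cosh\lambda+4}{2\cosh\lambda-2-\lambda^2}=\frac{\sum_{k\ge2}(2k-2)\lambda^{2k}/(2k)!}{\sum_{k\ge2}\lambda^{2k}/(2k)!}.$$
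The right side is a weighted mean of $2k-2$, so it exceeds 2. It increases with $\lambda$, because its derivative in $\log\lambda$ is the variance of $2k$ under the same weights. Thus $1<q<3/2$, and $q$ increases with $s$.

Put $N=h-sh'=-\log(1-s)$, and note that $g-sg'=F$. Define
$$A=F/N,\qquad B=g'/h',\qquad \omega=N/h\in(0,1).$$
Both $F$ and $N$ vanish as $s\to0$, and $dF/dN=q$. So $A$ is the average of $q$ over $(0,s)$ with respect to $dN$, and $A$ increases with $s$. Similarly, $g'$ and $h'$ vanish at $1/2$, so $B$ is an average of $q$ over $(s,1/2)$. Hence $1<A<B<3/2$. Directly from the definitions,
$$\tau=\omega A+(1-\omega)B,\qquad s\tau'=\omega(\tau-A)=\omega(1-\omega)(B-A).\tag{7}$$
This shows that $\tau>1$ and $\tau'>0$.

Finally, let $L=\log(1/s)$. As $s\to0$ we have $g/s=\lambda+1+o(1)$, $h/s=L+1+o(1)$ and $L=\lambda-\log\lambda+o(1)$. These give the stated expansion. ∎

We also need to know that $\kappa$ varies slowly. Let $\ell(s)=\log(1/s)/(1-s)$.

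**Lemma 3.** *If $0<s\le\nu\le1/2$, then $\kappa(s)\big(1+\ell(\nu)/\ell(s)\big)\le2\kappa(\nu)$.*

**Proof.** We keep the notation above, and set
$$\eta=-\frac{s\ell'}{\ell}=\frac1L-\frac s{1-s}=\frac1L-\frac1{e^L-1}>0.$$
We first show that on $(0,1/2)$,
$$s\tau'\le\eta\,\min\{0.24,\ \tau-1\}.\tag{8}$$
We use the following values, obtained from the closed forms for $s$, $g$ and $F$.

| $\lambda$ | 4 | 7 | 12 |
|---|---|---|---|
| $\tau$ lies in | $(1.384,1.385)$ | $(1.316,1.317)$ | $(1.234,1.235)$ |
| $A$ lies in | $(1.263,1.264)$ | $(1.162,1.163)$ | $(1.090,1.091)$ |

At $\lambda=4$ we also have $2.85<L<2.86$. Recall that $\tau$ and $A$ decrease with $\lambda$.

*Case $\lambda\le4$.* Here $\tau-1>0.24$ and $B-A<1.5-1.263<0.24$, so (7) gives $s\tau'\le0.24/4$. The function $\eta$ decreases in $L$, since its derivative is $(2\sinh(L/2))^{-2}-L^{-2}$. At $L=3$ it exceeds $1/4$. Thus (8) holds.

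*Case $\lambda\ge4$.* On the intervals $[4,7]$, $[7,12]$ and $[12,\infty)$, the difference $\tau-A$ is at most $1.385-1.162$, $1.317-1.090$ and $1.235-1$, respectively. All three are below $0.24$. Also $\tau-A\le\tau-1$. By (7) it remains to show that $\omega\le\eta$.

From $N\le s/(1-s)$ we get $1/\omega=1-s+sL/N\ge(1-s)(1+L)$. Hence
$$\eta-\omega\ge\frac{1-s(1+L)^2}{L(1+L)(1-s)}.$$
This is positive, as $e^{-L}(1+L)^2$ decreases for $L\ge1$ and is below 1 at $L=2.85$. This proves (8).

By Lemma 1, $5/9<\kappa<1$. The concave function $x(1-0.9x)$ is at least $0.24$ at $x=5/9$ and at $x=0.76$, and is positive at $x=1$. So it dominates $\min\{0.24,1-x\}$ on $[5/9,1]$. Since $1/(2\kappa(\nu))<0.9$, inequality (8) yields
$$s\tau'(s)\le\eta(s)\,\kappa(s)\Big(1-\frac{\kappa(s)}{2\kappa(\nu)}\Big).$$
This says that
$$\log\frac{\kappa(s)}{2\kappa(\nu)-\kappa(s)}-\log\ell(s)$$
has a nonnegative derivative in $s$. Comparing its values at $s$ and at $\nu$ proves the lemma. ∎

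### A.2 Rasch matrices

**Proof of Lemma 2.** (a) A matrix of the stated form is the limit of the logistic matrices with parameters $a_i+k\alpha_i$ and $b_j-k\beta_j$ as $k\to\infty$.

Conversely, take logistic matrices converging to $P$. Pass to a subsequence along which all pairwise differences of the numbers $a_i$ and $-b_j$ converge in $[-\infty,\infty]$. Having a finite limit is an equivalence relation, and the infinite limits order its classes linearly. Take the rank of a class as its level, and take the limits of the parameters measured from a fixed member of their class.

(b) Maximise $\sum u_iv_jh(q_{ij})$ subject to the means. Since $h$ has infinite slope at 0 and 1, a matrix with such an entry is improved by moving towards the given matrix. So the maximiser is interior, and the Lagrange conditions say that it is logistic.

(c) Let $P$ be the maximiser. Let $Q_\varepsilon$ be the maximiser for the row and column sums of the matrix with entries $(1-\varepsilon)p_{ij}+\varepsilon/2$. By the proof of (b), $Q_\varepsilon$ is logistic. Any limit point as $\varepsilon\to0$ has the sums of $P$ and at least its entropy, so it equals $P$ by strict concavity. ∎

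**Proof of Theorem 3.** Consider the weighted Rasch matrices with the given density and with at most the given numbers of rows and columns. By compactness the score attains its maximum among them. Choose a maximiser with the fewest rows plus columns. Its weights are positive and it has no repeated rows or columns, since otherwise we could delete or merge.

Fix a block, and define $\phi$ and $\chi$ by (3). From now on $u,v,r,c$ denote the weights and means *within the block*, with the weights rescaled to sum to 1. Write $p_{ij}=\sigma(a_i+b_j)$ for its entries and $s$ for its density.

Suppose we replace the block by another weighted logistic matrix of the same size and density. By Lemma 2(a) the whole matrix remains Rasch. Its density is unchanged, and so are the means of all other rows and columns. Hence our block maximises
$$S=\sum_iu_i\phi(r_i)+\sum_jv_j\chi(c_j)-\kappa\sum_{i,j}u_iv_jh(p_{ij})$$
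among such replacements.

*Step 1: decoupling the variables.* Consider
$$\Lambda=\sum_iu_i\big(\phi(r_i)+\kappa a_ir_i\big)+\sum_jv_j\big(\chi(c_j)+\kappa b_jc_j\big)-\kappa\sum_{i,j}u_iv_j\psi(a_i+b_j)$$
as a function of $(u,v,r,c,a,b)$, constrained only by
$$\sum u_i=\sum v_j=1,\qquad\sum u_ir_i=\sum v_jc_j=s.$$
At our block $\Lambda=S$, by (1). We claim that this point is a local maximum of $\Lambda$.

Take a nearby point $(u,v,r,c,a,b)$. Let $\tilde r,\tilde c,\tilde s$ be the means and density of the old entries $p_{ij}$ under the new weights. The matrix with entries
$$p_{ij}+(r_i-\tilde r_i)+(c_j-\tilde c_j)-(s-\tilde s)$$
has means $r$ and $c$, and its entries lie in $(0,1)$. By Lemma 2(b), some logistic matrix $Q$ has these means. By (1), $\Lambda$ is at most the value of $S$ at $Q$, which proves the claim. Moreover, if $\Lambda$ attains its maximal value at the nearby point, then equality holds in (1). In that case the matrix $\sigma(a_i+b_j)$ itself has means $r$ and $c$.

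*Step 2: the block has at most two rows and two columns.* Suppose it has at least three rows. Choose $\delta\neq0$ with $\sum\delta_i=\sum\delta_ir_i=0$, and replace $u$ by $u+t\delta$, keeping all other variables fixed. Then $\Lambda$ is affine in $t$ with a local maximum at 0, so it is constant. By Step 1, the old entries still have column means $c$ for small $t$. That is, $\sum_i\delta_ip_{ij}=0$ for all $j$.

Therefore, keeping the old entries, all means and the value of $S$ stay constant along the whole line. We follow the line until a weight vanishes, and obtain a maximiser with fewer rows, a contradiction. The same argument applies to columns.

*Step 3: conditions for two rows.* Suppose the block has two rows. They differ, so we may assume $a_1>a_2$, and thus $r_1>r_2$. Let
$$f(r,a)=\phi(r)+\kappa ar-\kappa\sum_jv_j\psi(a+b_j)-\gamma r,$$
with $\gamma$ chosen so that $f(r_1,a_1)=f(r_2,a_2)$. Move $(r_i,a_i)$ slightly, and adjust $u_1,u_2$ to restore the constraints. Then $\Lambda$ changes by the new $u_i$ times the change in $f$. So both points $(r_i,a_i)$ are local maxima of $f$.

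The condition $\partial f/\partial r=0$ gives
$$y+Vr_i=\sigma(\kappa a_i-\gamma).\tag{9}$$
Define
$$w_{ij}=u_iv_j\sigma'(a_i+b_j),\qquad W_i=\sum_jw_{ij},\qquad R_i=\frac{\kappa u_i}{|\phi''(r_i)|}=\frac{\kappa u_i\,\sigma'(\kappa a_i-\gamma)}V.$$
The Hessian of $f$ at $(r_i,a_i)$ has determinant $\kappa|\phi''(r_i)|W_i/u_i-\kappa^2$. This must be nonnegative, so
$$R_i\le W_i.\tag{10}$$

Next we use the identity
$$\sigma(x)-\sigma(x')=2\sinh\Big(\frac{x-x'}2\Big)\sqrt{\sigma'(x)\sigma'(x')}.$$
We compute $r_1-r_2$ once from $r_i=\sum_jv_j\sigma(a_i+b_j)$ and once from (9). With $\theta=(a_1-a_2)/2$, this gives
$$\sinh\theta\,\sum_j\sqrt{w_{1j}w_{2j}}=\frac{\sinh\kappa\theta}{\kappa}\sqrt{R_1R_2}.$$
As $0<\kappa<1$, we have $\sinh\kappa\theta<\kappa\sinh\theta$, and so
$$\sqrt{R_1R_2}>\sum_j\sqrt{w_{1j}w_{2j}}.\tag{11}$$
If the block has one column, (10) and (11) contradict each other. By symmetry, a block with one row and two columns is impossible too.

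*Step 4: the block is not 2-by-2.* Suppose it is. Define $C_j$ and $W'_j=\sum_iw_{ij}$ for the columns as in Step 3, and let $W=\sum w_{ij}$. Keep the weights fixed, and move the other variables along a straight line with velocities
$$\dot r=(\xi/u_1,-\xi/u_2),\quad \dot c=(\zeta/v_1,-\zeta/v_2),\quad \dot a=(1-\delta,-\delta),\quad \dot b=(\pm1,0),$$
where $\xi,\zeta,\delta$ are real numbers. This respects the constraints. The second derivative of $\Lambda$ is at most 0, which after division by $\kappa$ reads
$$2\xi-\xi^2\Big(\frac1{R_1}+\frac1{R_2}\Big)\pm2\zeta-\zeta^2\Big(\frac1{C_1}+\frac1{C_2}\Big)\le\sum_{i,j}w_{ij}(\dot a_i+\dot b_j)^2.$$

Maximise the left side over $\xi$ and $\zeta$. Minimise the right side over $\delta$, which turns it into $W$ times a variance, and then over the sign. With $X=\sqrt{w_{11}w_{22}}$ and $Y=\sqrt{w_{12}w_{21}}$, we get
$$\frac{R_1R_2}{R_1+R_2}+\frac{C_1C_2}{C_1+C_2}\le\frac{W_1W_2+W'_1W'_2-2|X^2-Y^2|}{W}.$$
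By (10) and its column version, both denominators on the left are at most $W$. Hence
$$2|X^2-Y^2|\le(W_1W_2-R_1R_2)+(W'_1W'_2-C_1C_2).$$
Expanding shows that $W_1W_2=\big(\sum_j\sqrt{w_{1j}w_{2j}}\big)^2+(X-Y)^2$. By (11), the first bracket is therefore less than $(X-Y)^2$. By symmetry so is the second. Thus $|X-Y|(X+Y)<(X-Y)^2$, which is impossible for $X,Y\ge0$.

The block is therefore a single entry. ∎

**Proof of Theorem 4.** We have $\rho_{1-s}(x)=1-\rho_s(1-x)$. So both the assumption and the claim are invariant under
$$(s,\mu,y,z)\mapsto(1-s,\ 1-\mu,\ 1-y-V,\ 1-z-U),$$
and we may assume $s\le1/2$. By (6) and Jensen's inequality, the linear functional $\Delta_s$ vanishes on affine functions and is nonnegative on concave ones.

For $0<t\le1$, let $\phi_t(x)=h(1-t+tx)/t$ and $J(t)=\Delta_s(\phi_t)$. Then
$$-\phi_t''(x)=\frac1{(1-x)(1-t+tx)}=\sum_{k\ge0}t^k(1-x)^{k-1}.$$
This shows that $J$ is nondecreasing. Since $t^k+t'^k\le1+(tt')^k$, it also shows that $J(t)+J(t')\le J(1)+J(tt')$.

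Next,
$$-\phi''(x)=\frac V{y+Vx}+\frac V{1-y-Vx}$$
increases with $V$, and equals $-\phi_{1-y}''(x)$ at $V=1-y$. So $\Delta_s(\phi)\le J(1-y)$, and likewise $\Delta_s(\chi)\le J(1-z)$. Altogether,
$$\Delta_s(\phi)+\Delta_s(\chi)\le J(1)+J\big((1-y)(1-z)\big),\tag{12}$$
where $J(1)=\kappa(s)h(s)/2$ by (6).

Let $\nu=\min\{\mu,1-\mu\}$, so that $\kappa(\nu)=\kappa(\mu)$. If $\nu\le s$, then by Lemma 1 the right side of (12) is at most $2J(1)=\kappa(s)h(s)\le\kappa(\nu)h(s)$, and we are done.

Assume now that $s<\nu$, and let $t=(1-\nu)/(1-s)<1$. By (4), $(1-y)(1-z)\le t$. We claim that
$$J(t)\le\theta J(1),\qquad\text{where }\theta=\ell(\nu)/\ell(s).\tag{13}$$
Let $E$ be $\phi_t-\theta h$ minus its tangent line at $s$, so that $E(s)=E'(s)=0$. Using $1-t+ts=\nu$ and $h(x)+(1-x)h'(x)=\log(1/x)$, we find
$$E(1)=\theta\log(1/s)-\log(1/\nu)/t=0.$$
Furthermore,
$$x(1-x)E''(x)=\theta-\frac x{1-t+tx}$$
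is strictly decreasing. As $E(s)=E'(s)=E(1)=0$, it must change sign at some $x_0\in(s,1)$. On $[0,x_0]$ the function $E$ is convex with a critical zero at $s$, so it is nonnegative. On $[x_0,1]$ it is concave with nonnegative end values. Hence $E\ge0$, so $\Delta_s(E)\le0$, which is (13).

Combining (12), (13) and Lemma 3,
$$\Delta_s(\phi)+\Delta_s(\chi)\le\tfrac12\kappa(s)(1+\theta)h(s)\le\kappa(\nu)h(s).\qquad∎$$

**Proof of Theorem 2.** By Lemma 1, $0<\kappa(\mu)<1$. By Theorem 3 we may assume that every block is a single entry.

Draw the matrix on the unit square, giving each row and column an interval as long as its weight. Order the rows along $x$ by decreasing level, and the columns along $x'$ by increasing level. A block with value $s$ then occupies $[z,z+U]\times[y,y+V]$. All entries in $[0,z+U]\times[0,y+V]$ are at least $s$, and all entries in $[z,1]\times[y,1]$ are at most $s$. This gives (4).

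Let $\Omega$ consist of the cells with value 1, together with a scaled copy of $\Omega_s$ inside each block of value $s$. Then $\Omega$ has area $\mu$. Up to null sets, each of its sections in either direction is an interval starting at 0. Call the lengths of these sections $r(x)$ and $c(x')$. By (5),
$$\int_0^1h(r(x))\,dx+\int_0^1h(c(x'))\,dx'=\iint_\Omega\big(h'(x)+h'(x')\big)\le g(\mu).$$
Different blocks share no rows or columns, so the left side equals
$$\sum_iu_ih(r_i)+\sum_jv_jh(c_j)-\sum_{\text{blocks}}UV\big(\Delta_s(\phi)+\Delta_s(\chi)\big).$$
By Theorem 4 this is at least $G_{\kappa(\mu)}$. ∎

### A.3 The main theorem and its applications

**Proof of Theorem 1.** Let $P$ be the model of $\mathcal R\cup\mathcal C$. It is a Rasch matrix by Lemma 2(c). Theorem 2 with uniform weights gives
$$H(\mathcal R)+H(\mathcal C)-\kappa(\mu)H(\mathcal R\cup\mathcal C)\le\tau(\mu)H(\mathcal A).$$
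Since $\kappa+\tau=2$, this is
$$H(\mathcal R)+H(\mathcal C)-2H(\mathcal R\cup\mathcal C)\le\tau(\mu)\big(H(\mathcal A)-H(\mathcal R\cup\mathcal C)\big),\tag{14}$$
which is the upper bound.

For the lower bound we recall Barvinok's argument. Let $(X,Y)$ be a uniformly random entry, and let $Z$ be a bit with mean $p_{XY}$. Then
$$I(\mathcal R\cup\mathcal C)-I(\mathcal R)-I(\mathcal C)=nm\,\mathrm{MI}(X;Y\mid Z)\ge0.$$

For sharpness, let $x_i=(i-\frac12)/k$, and let $D_k$ be the $k$-by-$k$ matrix with a one at $(i,j)$ exactly when $(x_i,x_j)\in\Omega_\mu$. For $\lambda'$ slightly above $\lambda(\mu)$, the matrix $D_k$ is the unique maximiser over $[0,1]^{k\times k}$ of
$$\sum_{i,j}\big(h'(x_i)+h'(x_j)-\lambda'\big)p_{ij}.$$
This sum depends only on the margins, so $H(\mathcal R\cup\mathcal C)=0$. The means of row $i$ and of column $i$ are within $1/k$ of $\rho_\mu(x_i)$. By (6), the density tends to $\mu$, and the distance $(H(\mathcal R)+H(\mathcal C))/H(\mathcal A)$ tends to $g(\mu)/h(\mu)$. ∎

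**Proof of Theorem 5.** (a) Each tile of $\mathcal T$, $\mathcal U$ and $\mathcal G$ lies inside one cell of the grid, so the entropies of these sets and of $\mathcal T\cup\mathcal U$ are sums over cells. Within a cell, the three sets give the column margins, the row margins and the density. Constant cells contribute zero to every entropy. Summing (14) over the other cells gives
$$H(\mathcal T)+H(\mathcal U)-2H(\mathcal T\cup\mathcal U)\le\log_2e\,\big(H(\mathcal G)-H(\mathcal T\cup\mathcal U)\big).$$
The frequencies of $\mathcal B$ are determined by each of $\mathcal T$, $\mathcal U$ and $\mathcal G$. So adding $\mathcal B$ changes none of the entropies on the left, and $H(\mathcal G)\le H(\mathcal B)$. The claim follows.

(b) By strict concavity, the model $P$ of $\mathcal T\cup\mathcal U$ is constant on each cell of the grid. Its row and column means $r_i,c_j$ are thus the cluster frequencies, so $H(\mathcal T)=m\sum h(r_i)$ and $H(\mathcal U)=n\sum h(c_j)$. Also, $P$ maximises entropy given these means, so it is Rasch by Lemma 2(c). Unless $D$ is constant, in which case all four entropies vanish, Theorem 2 gives (14) with $\mathcal T,\mathcal U$ in place of $\mathcal R,\mathcal C$. Finally, $H(\mathcal A)\le H(\emptyset)$. ∎

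**Proof of Theorem 6.** Let $\#\mathcal T$ be the number of binary matrices that have the same frequencies as $D$ on $\mathcal T$. We claim that
$$\log\#\mathcal T=H(\mathcal T)+O\big((n+m)\log nm\big)\tag{15}$$
when $\mathcal T$ is $\mathcal A$, $\mathcal R$, $\mathcal C$ or $\mathcal R\cup\mathcal C$. The uniform distribution on the counted matrices satisfies the constraints, so $\log\#\mathcal T\le H(\mathcal T)$. For the first three sets, the other direction follows from $\binom kj\ge e^{kh(j/k)}/(k+1)$.

For $\mathcal R\cup\mathcal C$, we repeatedly delete constant rows and columns. This changes neither the count nor the entropy, and if nothing remains then (15) is trivial. For a matrix with no constant row or column, Theorem 1.1 of Barvinok (2010a) and the estimate following it state that
$$\log\#(\mathcal R\cup\mathcal C)\ge\inf_{a,b}\sum_{i,j}\big(\psi(a_i+b_j)-(a_i+b_j)D(i,j)\big)-O\big((n+m)\log nm\big),$$
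with an absolute implied constant. The sum depends on $D$ only through its margins, so we may replace $D$ by the model of $\mathcal R\cup\mathcal C$. By (1), the infimum is then at least $H(\mathcal R\cup\mathcal C)$. This proves (15).

Up to the error in (15), the logarithms of $\Pr(E_R)$, $\Pr(E_C)$ and $\Pr(E_R\cap E_C)$ are therefore $-I(\mathcal R)$, $-I(\mathcal C)$ and $-I(\mathcal R\cup\mathcal C)$. The inequality now follows from Theorem 1.

For $D_k$ the error is $O(k\log k)$, whereas
$$I(\mathcal R\cup\mathcal C)\sim k^2h(\mu)\qquad\text{and}\qquad I(\mathcal R)+I(\mathcal C)\sim k^2\kappa(\mu)h(\mu).$$
So no smaller exponent is possible. ∎
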